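\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\wstar}{w^{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\vspace{-1.5cm}\bf The Price of a Permanent Metric in Online Inverse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

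\begin{document}
\maketitle

\begin{abstract}
Gupta et al.\ recently obtained the optimal regret $O(\sqrt d)$ for online inverse linear
optimization with a variable-metric algorithm that revokes some of its metric updates. The best
bound with a permanent metric is $O(d)$, due to Cai et al. We show that this gap is inherent. A
variable-metric learner whose metric never shrinks has regret $\Omega(\min\{\sqrt T,d\})$, however
the metric is chosen, so it does no better than gradient descent for $d^{2}$ rounds. In the
underlying cutting-plane game we determine the whole trade-off: if the metric may shrink at rate
$\lambda\le1$ per round and by a total of $F$, the optimal regret is
$\Theta(\min\{\sqrt T,\ d,\ \sqrt{d/\lambda}+d/\sqrt F\})$. The matching algorithm lets its updates
fade gradually and runs in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Picture a trainee at a freight company who shadows a senior dispatcher. For each shipment the
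trainee suggests a route and then sees the route that the dispatcher books. Nobody explains how
tolls are weighed against delays, or how bad a rejected suggestion was. At first the trainee revises
her picture of the dispatcher after every disagreement. As evidence about a trade-off piles up, she
grows confident and revises that part of the picture less. Can she learn at the best possible rate
if her confidence only ever grows? If she cannot, how much of it must she be ready to give back, and
how fast? We answer these questions for the learners that are used to solve online inverse linear
optimization efficiently.

Routes are vectors in the Euclidean unit ball $\Ball$ of $\R^{d}$, and the dispatcher's preferences
are linear.

\smallskip
\noindent\textit{Online inverse linear optimization.} A vector $\wstar\in\Ball$ is hidden. In round
$t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt
\item an adversary presents a nonempty compact menu $X_t\subseteq\Ball$;
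\item the learner suggests some $\hat x_t\in X_t$;
\item the learner sees the expert's choice $x_t\in\argmax_{x\in X_t}\ip{\wstar}{x}$.
\end{enumerate}
The regret is $R_T:=\sum_{t\le T}\ip{\wstar}{x_t-\hat x_t}$.
\smallskip

A variable-metric learner keeps an estimate of $\wstar$ and a positive definite matrix, the metric,
which plays the role of confidence. The larger the metric is in a direction, the less the estimate
moves in that direction. This paper is about whether the metric ever has to shrink.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Forgetting allowed & Regret \\
\midrule
Gradient descent, cf.\ \cite{Barmann17} & none & $O(\sqrt T)$ \\
Cai et al.\ \cite{Cai26} & none & $O(d)$ \\
Gupta et al.\ \cite{Gupta26}; Zhou \cite{Zhou26} & any & $O(\sqrt d)$ \\
Lower bound \cite{SakaueONS,Cai26} & any & $\Omega(\min\{\sqrt T,\sqrt d\})$ \\
\midrule
\textbf{This paper} & none & $\Omega(\min\{\sqrt T,d\})$ \\
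\textbf{This paper} & rate $\lambda$, total $F$ &
  $\Theta(\min\{\sqrt T,\ d,\ \sqrt{d/\lambda}+d/\sqrt F\})$ \\
\bottomrule
\end{tabular}
\caption{Regret of variable-metric learners in the cutting-plane game on the unit ball. Forgetting
is defined in Definition~\ref{def:vm}.}
\label{tab:results}
\end{table}

\paragraph{History.} B\"armann, Pokutta and Schneider \cite{Barmann17} introduced the problem and
proved regret $O(\sqrt T)$. Gollapudi et al.\ \cite{GGKMPS} reached $O(d\ln T)$ with cutting planes.
Sakaue, Tsuchiya, Bao and Oki \cite{SakaueONS} matched this with a variable metric, the online Newton
step, and proved the lower bound $\Omega(\sqrt d)$. Cai et al.\ \cite{Cai26} removed the horizon and
obtained $O(d)$ with a metric that only grows. Sakaue \cite{SakaueMMW} attained $O(\sqrt d)$ by a
different method, with no polynomial bound on its running time. Gupta, Guruganesh, Lin, Mirrokni,
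Paes Leme and Woodruff \cite{Gupta26} attained $O(\sqrt d)$ in polynomial time by \emph{revoking} a
metric update once the estimate has moved away from it. Revocation has since been carried over to
online convex optimization by Sakaue \cite{SakaueSL}, and implemented with $O(d^{2})$ operations per
round by Zhou \cite{Zhou26}.

Gupta et al.\ attribute the extra factor $\sqrt d$ in \cite{Cai26} to the permanence of its updates,
and they show that their own weights fail without revocation \cite[Remark~3.1]{Gupta26}. That leaves
room for other weights, for updates of higher rank, and for metrics computed from the entire history.
To our knowledge, no lower bound above $\Omega(\sqrt d)$ was known for permanent metrics as a class.
The closest results are in general online optimization. There Streeter and McMahan \cite{SM10} prove
a lower bound for nonincreasing scalar step sizes, and Cheng, Levy and Duchi \cite{CLD} prove lower
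bounds for fixed preconditioners in non-Euclidean geometries. Both can be evaded by a better matched
geometry. Our bound holds on the Euclidean ball, against a full matrix chosen after each reply.

\paragraph{Reduction to a cutting-plane game.} The algorithms of \cite{Cai26,Gupta26} are designed
for a game introduced in \cite{GGKMPS}.

\smallskip
\noindent\textit{The cutting-plane game.} A point $\wstar$ with $\|\wstar\|\le R$ is hidden. In round
$t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt
\item the learner announces a query $p_t\in\R^{d}$;
\item an oracle replies with any unit vector $v_t$ whose loss $r_t:=\ip{\wstar-p_t}{v_t}$ is
      nonnegative.
\end{enumerate}
The regret is $\Reg_T:=\sum_{t\le T}r_t$.
\smallskip

To use a learner for this game in inverse optimization, one takes $R=1$, suggests a maximizer
$\hat x_t$ of $\ip{p_t}{\cdot}$, and feeds back $v_t=(x_t-\hat x_t)/\|x_t-\hat x_t\|$. Rounds with
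$x_t=\hat x_t$ are ignored. Then $\ip{p_t}{v_t}\le0\le\ip{\wstar}{v_t}$, so the reply is legal and
$R_T\le2\Reg_T$. Menus produce only some of the legal replies, so a lower bound for the game does not
by itself give one for inverse optimization. We prove both.

\subsection{Our Results}\label{sec:results}

We first fix the class of learners. Write $\|x\|_H:=(x^{\top}Hx)^{1/2}$, and let $\preceq$ be the
Loewner order.

\begin{definition}[Variable-metric learners and forgetting]\label{def:vm}
A \emph{variable-metric learner} starts at any $p_1$. After receiving $v_t$ it picks a symmetric
positive definite matrix $P_t$, by any rule, and moves to
\begin{equation}\label{eq:vm}
  p_{t+1}=p_t+P_tv_t .
\end{equation}
Its \emph{metric} is $P_t^{-1}$, with the step size absorbed. Its \emph{forgetting} in round $t\ge2$
is
\[
  f_t:=\min\bigl(\{1\}\cup\{f\ge0:\ P_t\preceq e^{f}P_{t-1}\}\bigr),
\]
and $f_1:=0$. For $\lambda\in[0,1]$ and $F\in[0,\infty]$, it is a \emph{$(\lambda,F)$-learner} if
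$f_t\le\lambda$ for all $t$ and $\sum_tf_t\le F$, in every legal play. Its metric is \emph{permanent}
if $f_t=0$ always.
\end{definition}

The rule for $P_t$ may use the whole history, the current reply, the horizon and unlimited
computation. The form \eqref{eq:vm} alone is a mild restriction: any move $u$ with $\ip{u}{v_t}>0$
arises from $P_t=uu^{\top}/\ip{u}{v_t}+I-v_tv_t^{\top}$. The accounting is also lenient, since a round
that discards the entire metric is charged only $1$. Gradient descent, the unprojected online Newton
step and the algorithm of \cite{Cai26} have permanent metrics. The algorithm of \cite{Gupta26} is a
$(1,\infty)$-learner, with $P_t$ the integral of its inverse metric along the move of round $t$.

Our main result is that the optimal regret of $(\lambda,F)$-learners in the game is
$\Theta(R\,\Phi(\lambda,F))$, where
\begin{equation}\label{eq:phi}
  \Phi(\lambda,F):=\min\Bigl\{\sqrt T,\ d,\ \max\bigl\{\sqrt{d/\lambda},\ d/\sqrt F\bigr\}\Bigr\}
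\end{equation}
and $1/0=\infty$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Table~\ref{tab:results}). The lower
bound allows randomized learners, and the upper bound is deterministic and efficient.

In particular, the $O(d)$ of \cite{Cai26} is optimal among all permanent metrics, so the whole
improvement from $d$ to $\sqrt d$ is due to revocation. Revocation also cannot be made rare or slow.
To reach regret $O(R\sqrt d)$, a learner must be prepared to shrink its metric in $\Omega(d)$
different rounds, and by a constant factor within a single round. Conversely, a total forgetting of
$O(d)$ is enough for an infinite horizon. For deterministic learners, all the statements of this
paragraph hold in inverse optimization itself, with menus of two actions
(Theorem~\ref{thm:oilo} and Corollary~\ref{cor:needed}).

\paragraph{The adversary.} Here is the idea of the lower bound. We hide $\wstar$ at one of the $n$
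vertices of a regular simplex, whose circumradius is about $1$ and whose inradius is about $1/n$.
While the query is well outside the simplex, there is a reply that costs one vertex a constant loss,
costs the others $O(1/n)$, and rules out none of them. After about $n^{2}$ such replies a typical
vertex has lost $\Omega(n)$. To stop this, the learner must bring its query back near the simplex. We
show that it cannot do so without forgetting, unless its steps along most recent replies are as short
as the inradius. But then the oracle repeats one of those replies, and the query needs $\Omega(n)$
rounds to travel to the vertex, again unless the learner forgets. Running this argument in $d/n$
orthogonal blocks gives the trade-off.

The dilemma between long and short steps is familiar from lower bounds for scalar step sizes
\cite{SM10}. The difficulty here is that a learner who picks a full matrix after each reply can try to
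steer its query.

\paragraph{The algorithm.} The upper bound combines the rank-one updates and the potential of
\cite{Cai26} with the refund argument of \cite{Gupta26}. As in those papers, a rank-one term of the
metric is called a \emph{stretch}. A slowly forgetting learner cannot delete a stretch at once, so we
let its weight decay geometrically. The query keeps moving during the decay. To limit the effect of
this motion, a stretch also decays whenever it has become too heavy for the current metric.

\begin{definition}[Algorithm FVM$(\lambda)$, fading variable metric]\label{def:alg}
For $\lambda\in(0,1]$ put $\tau=\lambda/100$ and $\alpha=R\sqrt{\lambda/(300d)}$, and start at
$p_1=0$. In round $t$, each stretch $i<t$ has a weight $\gamma_{i,t}$. On receiving $v_t$, set
\[
\begin{gathered}
  H_t=I+\sum_{i<t}\gamma_{i,t}v_iv_i^{\top},\qquad s_t=\|v_t\|_{H_t^{-1}},\qquad
  \gamma_{t,t}=\tau/s_t,\\
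  \hat H_t=H_t+\gamma_{t,t}v_tv_t^{\top},\qquad p_{t+1}=p_t+\alpha\hat H_t^{-1}v_t .
\end{gathered}
\]
For each $i\le t$, compute the \emph{drift} and the \emph{load}
\[
  b_{i,t}=\sum_{k=i}^{t}\gamma_{i,k}\ip{p_{k+1}-p_k}{v_i},\qquad
  \psi_{i,t}=\gamma_{i,t}\|v_i\|_{\hat H_t^{-1}} .
\]
Stretch $i$ is \emph{expired} from the first round with $|b_{i,t}|\ge\alpha/4$ onward. It
\emph{fades} in round $t$ if it is expired or $\psi_{i,t}\ge3\tau$. Put
$\gamma_{i,t+1}=e^{-\lambda}\gamma_{i,t}$ if it fades, and $\gamma_{i,t+1}=\gamma_{i,t}$ otherwise.
\end{definition}

Round $t$ takes $O(d^{3}+td^{2})$ arithmetic operations, counting square roots.

\paragraph{Organization.} Section~\ref{sec:analysis} states the theorems and proves the two bounds
for the game. Section~\ref{sec:further} applies the lower bound to restarts and to adaptive gradient
methods, and Section~\ref{sec:open} says what remains open. Appendix~\ref{sec:oilo} proves the lower
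bound for inverse optimization.

\section{Analysis}\label{sec:analysis}

In the three theorems, $c>0$ is an absolute constant, and $d,T\ge1$, $R>0$, $\lambda\in[0,1]$ and
$F\in[0,\infty]$ are arbitrary.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $(\lambda,F)$-learner, deterministic or randomized, there are a fixed $\wstar\in R\Ball$
and an oracle such that $\E[\Reg_T]\ge cR\,\Phi(\lambda,F)$.
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
For $\lambda>0$, FVM$(\lambda)$ is a $(\lambda,6\lambda d)$-learner, and it has
$\Reg_T\le35R\sqrt{d/\lambda}$ for every horizon, every $\wstar\in R\Ball$ and every oracle. For all
$\lambda$, $F$ and $T$, some deterministic polynomial-time $(\lambda,F)$-learner has
$\Reg_T\le86R\,\Phi(\lambda,F)$.
\end{theorem}

\begin{theorem}[Inverse optimization]\label{thm:oilo}
Run a deterministic $(\lambda,F)$-learner through the reduction of Section~\ref{sec:intro}, with any
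deterministic rule for breaking ties. There are $\wstar\in\Ball$, menus of the form $\{v,-v\}$ and
optimal expert choices such that $R_T\ge c\,\Phi(\sqrt\lambda,F)$.
\end{theorem}

\begin{corollary}[Revocation is necessary]\label{cor:needed}
The following hold in the game with $R=1$, and for deterministic learners in inverse optimization.
\begin{enumerate}
\itemsep0pt
\item[(a)] The optimal regret with total forgetting $F$ is
      $\Theta(\min\{\sqrt T,\ \sqrt d+d/\sqrt{1+F}\})$. With a permanent metric it is
      $\Theta(\min\{\sqrt T,d\})$.
\item[(b)] If a $(\lambda,F)$-learner has regret at most $C\sqrt d$ at $T=d^{2}$, and $d>(C/c)^{2}$,
      then $F\ge(c/C)^{2}d$ and $\lambda\ge(c/C)^{4}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\lambda=1$ in the theorems and use $R_T\le2\Reg_T$. For (b), note that
$\Phi(\lambda,F)\ge\Phi(\sqrt\lambda,F)$, so in both settings $c\,\Phi(\sqrt\lambda,F)\le C\sqrt d<cd$.
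The minimum defining $\Phi(\sqrt\lambda,F)$ is therefore attained by its third term, which gives both
inequalities.
\end{proof}

The lower bound has three steps. Lemma~\ref{lem:quiet} is the only property of the metric that we need
in order to control where the query goes. Lemma~\ref{lem:probe} constructs the replies, and
Lemma~\ref{lem:block} combines the two in a single block. Throughout, $n$ is at least a sufficiently
large absolute constant $n_0$. We do not optimize constants.

\subsection{Quiet runs}\label{sec:quiet}

The \emph{advance} of round $t$ is $\ell_t:=v_t^{\top}P_tv_t=\ip{p_{t+1}-p_t}{v_t}>0$. A \emph{run} is
a set of consecutive rounds. It is \emph{quiet} if its values $f_t$ sum to at most $\tfrac12$. In a
quiet run every $f_t$ is below $1$, so $P_t\preceq e^{f_t}P_{t-1}$ holds throughout, and
\begin{equation}\label{eq:double}
  P_{t'}\preceq2P_t\qquad\text{for all rounds $t\le t'$ of the run.}
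\end{equation}

The next lemma is the usual distance identity for gradient descent, read as a lower bound, with the
learner's own last query as the comparator. Guzm\'an, Mehta and Mortazavi \cite{GMM21} use regret
analyses in this direction to prove best-case lower bounds.

\begin{lemma}[Quiet run]\label{lem:quiet}
If the run $t_1,\dots,t_2$ is quiet and $q=p_{t_2+1}$, then
\[
  \sum_{t=t_1}^{t_2}\ell_t+\|q-p_{t_1}\|_{P_{t_1}^{-1}}^{2}
  \;\le\;4\sum_{t=t_1}^{t_2}\bigl|\ip{q-p_t}{v_t}\bigr| .
\]
\end{lemma}

\begin{proof}
Put $\kappa_t=\exp(f_{t_1+1}+\dots+f_t)\in[1,2]$ and $Q_t=\kappa_tP_t^{-1}$. Then
$Q_{t_1}=P_{t_1}^{-1}$, and $Q_t$ is nondecreasing along the run. By \eqref{eq:vm},
\[
  \|q-p_{t+1}\|_{Q_t}^{2}=\|q-p_t\|_{Q_t}^{2}-2\kappa_t\ip{q-p_t}{v_t}+\kappa_t\ell_t .
\]
The left side is at most $\|q-p_{t+1}\|_{Q_{t+1}}^{2}$ for $t<t_2$, and it is zero for $t=t_2$.
Summing gives
$\|q-p_{t_1}\|_{Q_{t_1}}^{2}+\sum_t\kappa_t\ell_t\le2\sum_t\kappa_t\ip{q-p_t}{v_t}$.
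\end{proof}

\subsection{Probes}\label{sec:probes}

We construct the replies in homogeneous coordinates, so that they serve both problems. Let $A$ be a
set of at most $n$ coordinates of a Euclidean space. Let $z$ be a vector that vanishes on $A$, with
$\|z\|\le1$. The \emph{candidates} are the linearly independent vectors $w_j:=z+e_j$ for $j\in A$.
They have norm at most $\sqrt2$. Any point $p$ can be written uniquely as
\[
  p=\sum_{j\in A}y_jw_j+p^{\perp},\qquad p^{\perp}\text{ orthogonal to all candidates}.
\]
We call $M:=\sum_j|y_j|$ the \emph{mass} of $p$. We say that $p$ is \emph{settled} if
\[
  \|p^{\perp}\|\le2M/n\qquad\text{and}\qquad\Bigl|\sum_jy_j\Bigr|\ge M/2 .
\]
Informally, a settled point is close to the cone of the candidates or to its negative. Given a
tolerance $\eps>0$, a \emph{probe} of $i\in A$ at $p$ is a unit vector $v$ with
\[
  \ip{v}{w_i}\ge\tfrac12,\qquad 0\le\ip{v}{w_j}\le13/n\ \ \text{for }j\in A\setminus\{i\},\qquad
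  -\eps\le\ip{v}{p}\le0 .
\]
The probe is \emph{strict} if $\ip{v}{p}<0$. Strictness is used only in the appendix.

\begin{lemma}[Probes]\label{lem:probe}
For every $\eps>0$ and every $p$:
\begin{enumerate}
\itemsep0pt
\item[(a)] If $p$ is not settled, then every $B\subseteq A$ with $|B|\ge n/2$ contains an index that
      has a strict probe at $p$.
\item[(b)] Let $i,j\in A$ be distinct, with $|y_i|\le|y_j|$. Then some $v$ is a probe of $i$ at $p$
      once $j$ is discarded from $A$. Moreover, either $v$ is strict, or $-v$ is a probe of $j$ at $p$
      when $i$ is discarded instead.
\item[(c)] Let $p$ be settled. Let $v_1,\dots,v_m$ be unit vectors with $\ip{v_t}{w_j}\ge0$ and
      $\sum_t\ip{v_t}{w_j}\le G$ for all $j\in A$. Then $\sum_t|\ip{v_t}{p}|\le(G+2m/n)M$. In
      particular, the sum is at most $6M$ for $m\le n/4$ probes of distinct indices, at any points.
\end{enumerate}
\end{lemma}

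\begin{proof}
Let $e_j'$ be the orthogonal projection of $e_j$ onto the span of the candidates. For $j,k\in A$, the
product $\ip{e_j'}{w_k}$ is $1$ if $j=k$ and $0$ otherwise. Hence $\ip{e_j'}{p}=y_j$. Also
$\|\sum_j\xi_je_j'\|\le\|\xi\|$ for all $\xi$.

For (a) and (b) it suffices to find $g$ with $\|g\|\le2$, $\ip{g}{w_i}\ge1$,
$0\le\ip{g}{w_k}\le9/n$ for the other remaining candidates, and $-\eps/2\le\ip{g}{p}\le0$. Indeed
$\|g\|\ge1/\|w_i\|\ge1/\sqrt2$ and $9\sqrt2<13$, so $g/\|g\|$ is then a probe.

(a) Choose $i\in B$ with $|y_i|\le2M/n$. Suppose first that $\|p^{\perp}\|>2M/n$, and consider
$g=e_i'+\theta p^{\perp}/\|p^{\perp}\|$ for $|\theta|\le1$. The value
$\ip{g}{p}=y_i+\theta\|p^{\perp}\|$ covers a neighborhood of $0$, so we can make it slightly negative.

Otherwise $|\sum_jy_j|<M/2$. Then $M>0$, and the positive and the negative $y_j$ each contribute more
than $M/4$ to $M$. Consider $g=e_i'+\sum_j\xi_je_j'$ for $\xi\in[0,9/n]^{A}$, so that
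$\|g\|\le1+9/\sqrt n\le2$. The value $\ip{g}{p}=y_i+\sum_j\xi_jy_j$ covers the interval of radius
$9M/(4n)>|y_i|$ around $y_i$. Again we can make it slightly negative.

(b) If $y_j\ne0$, take $g=e_i'+\theta e_j'$, with $|\theta|\le\tfrac32$ chosen to make
$y_i+\theta y_j$ slightly negative. If $y_j=0$, then $y_i=0$ too. In that case $g=e_i'-e_j'$ works for
$i$, and $-g$ works for $j$.

(c) We have $|\ip{v_t}{p}|\le\sum_j|y_j|\ip{v_t}{w_j}+2M/n$; sum this over $t$. For at most $n/4$
probes of distinct indices we may take $G=\sqrt2+\tfrac{13}{4}$, and $G+\tfrac12<6$.
\end{proof}

In a sequence of probes, we call an index \emph{fresh} if it is in $A$ and has not been probed in the
last $W:=\lfloor n/4\rfloor$ rounds.

\subsection{One block}\label{sec:block}

\begin{lemma}[One block]\label{lem:block}
Let a variable-metric learner play the game in $\R^{n}$ against $\wstar=e_J$, where $J$ is uniform in
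$\{1,\dots,n\}$ and independent of the learner's coins. There is an oracle that stops after at most
$n^{2}$ rounds and achieves the following with probability at least $\tfrac1{10}$: either the total
loss is at least $c_0n$, or some run of at most $n$ rounds is not quiet. Here $c_0>0$ is absolute.
\end{lemma}

\begin{proof}
Fix the learner's coins, so that only $J$ is random.

\emph{Lifting.} Add a coordinate $0$, and take $z=e_0$, $A=\{1,\dots,n\}$ and $\eps=1/n$. A query $p$
lifts to $\bar p=(1,p)$. Given a probe $\bar v=(v^{0},v')$ of $i$ at $\bar p$, the oracle replies
$v=v'/\|v'\|$. For any other $j\in A$ we have $v_i'-v_j'=\ip{\bar v}{w_i-w_j}\ge\tfrac12-13/n$, so
$\tfrac13\le\|v'\|\le1$. For every $j\in A$,
\[
  \ip{e_j-p}{v'}=\ip{\bar v}{w_j}-\ip{\bar v}{\bar p}\ge\ip{\bar v}{w_j}.
\]
So the reply is legal whenever $J\in A$, and its loss is at least $\tfrac12$ if $J=i$.

\emph{The probing phase.} We define a sequence of replies that does not depend on $J$. In each of the
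first $W$ rounds, apply Lemma~\ref{lem:probe}(b) to two fresh indices, probing one and discarding the
other. In each later round, end the phase if the lifted query is settled, and otherwise probe a fresh
index by Lemma~\ref{lem:probe}(a). End the phase in any case after $\lfloor n^{2}/2\rfloor$ rounds.

There are always at least $n-2W\ge n/2$ fresh indices, and an index that has been probed is never
discarded. The oracle follows this sequence, except that it stops just before a round that would
discard $J$. All its replies are therefore legal.

\emph{Case 1: the phase lasts $\lfloor n^{2}/2\rfloor$ rounds.} Two probes of one index are more than
$n/4$ rounds apart, so each index is probed at most $2n+1$ times. The indices probed fewer than $n/4$
times account for at most $n^{2}/4$ rounds. Hence at least $(n^{2}/4-1)/(2n+1)\ge n/10$ indices are
probed at least $n/4$ times. If $J$ is one of them, the total loss is at least $n/8$.

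\emph{Case 2: the phase ends at a query $q$ with $\bar q$ settled.} Let $S$ be its last $W$ rounds. If
$S$ is not quiet, the conclusion holds whenever $J\in A$, which has probability at least $\tfrac34$.
So assume that $S$ is quiet.

Let $y$ and $M$ be the coefficients and the mass of $\bar q$. Coordinate $0$ gives
$|1-\sum_jy_j|\le2M/n$. Thus $M/2\le1+2M/n$, and so $M\le3$. The rounds of $S$ probe distinct indices,
so Lemma~\ref{lem:probe}(c) gives
\[
  \sum_{t\in S}|\ip{q-p_t}{v_t}|\;\le\;3\sum_{t\in S}|\ip{\bar v_t}{\bar q-\bar p_t}|
  \;\le\;3(6M+W\eps)\;\le\;55 .
\]
By Lemma~\ref{lem:quiet}, $\sum_{t\in S}\ell_t\le220$. Call $t\in S$ \emph{slow} if $\ell_t\le440/W$
and $|\ip{q-p_t}{v_t}|\le\tfrac14$. At most $W/2$ rounds fail the first condition and at most $220$
fail the second. So at least $W/2-220\ge n/10$ rounds are slow.

With probability at least $\tfrac1{10}$, then, $J$ was probed in a slow round $t$, and
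$\ip{e_J-q}{v_t}\ge\tfrac12-\tfrac14=\tfrac14$. In this event the oracle repeats the reply $v_t$ for
$m=\lfloor W/7040\rfloor$ more rounds. It stops early if the run that starts at $t$ ceases to be quiet.
That run has at most $W+m\le n$ rounds, so an early stop gives the conclusion. While the run is quiet,
\eqref{eq:double} shows that each repetition advances the query by at most $2\ell_t\le880/W$ along
$v_t$. Each repetition therefore has loss at least $\tfrac14-880m/W\ge\tfrac18$, and in particular it
is legal. Without an early stop, the total loss is at least $m/8=\Omega(n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Write $\Phi=\Phi(\lambda,F)$ and $n=\lfloor\Phi^{2}/(80d)\rfloor$. Since $\Phi\le d$, we have $n\le d$.

If $n<n_0$, the known argument \cite{SakaueONS} suffices. Let $m=\min\{T,d\}$, and give $\wstar$
independent uniform entries $\pm R/\sqrt m$ in its first $m$ coordinates and zeros elsewhere. In round
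$t\le m$, reply with whichever of $\pm e_t$ is legal. The expected regret is at least
$R\sqrt m\ge R\Phi/\sqrt{80n_0}$.

Now let $n\ge n_0$. Take $k=\lfloor d/n\rfloor\ge d/(2n)$ disjoint blocks of $n$ coordinates, and put
$\rho=R/\sqrt k$. In each block, independently, let $\wstar$ be $\rho$ times a uniformly random basis
vector. Let it be zero outside the blocks, so that $\|\wstar\|=R$.

The oracle treats the blocks one after another. Let $\Pi$ be the projection onto the current block.
As long as the replies lie in that block, the losses depend only on $\Pi\wstar$ and $\Pi p_t$, and
\[
  \Pi p_{t+1}/\rho=\Pi p_t/\rho+(\Pi P_t\Pi/\rho)\,v_t .
\]
This is a variable-metric learner in $\R^{n}$. It forgets no more than the original learner, because
$P\mapsto\Pi P\Pi$ preserves the Loewner order. We apply Lemma~\ref{lem:block} to it, conditionally on
the earlier blocks, and its losses are multiplied by $\rho$. All blocks together take at most
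$kn^{2}\le dn\le T$ rounds. Any remaining rounds get arbitrary legal replies.

In expectation, the conclusion of Lemma~\ref{lem:block} holds in at least $k/10$ blocks. We claim that
at most $k/20$ blocks contain a run of at most $n$ rounds that is not quiet. By \eqref{eq:phi}, there
are two cases.
\begin{itemize}
\itemsep0pt
\item If $\Phi^{2}\le d/\lambda$, then $\lambda n\le\tfrac1{80}$, and there is no such run.
\item If $\Phi^{2}\le d^{2}/F$, then $F\le d/(80n)\le k/40$. Each such run uses more than $\tfrac12$ of
      this budget, and runs in different blocks are disjoint.
\end{itemize}
Hence
\[
  \E[\Reg_T]\;\ge\;\frac{k}{20}\,c_0n\rho\;=\;\frac{c_0}{20}\,Rn\sqrt k
  \;\ge\;\frac{c_0}{20}\,R\sqrt{dn/2}\;\ge\;\frac{c_0}{20\sqrt{320}}\,R\,\Phi ,
\]
where the last step uses $n\ge\Phi^{2}/(160d)$. Some fixed $\wstar$ attains at least this average.
\qed

\subsection{The lifetime of a fading stretch}\label{sec:fading}

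We turn to FVM$(\lambda)$. Every weight shrinks by at most the factor $e^{-\lambda}$ per round, so
\begin{equation}\label{eq:rate}
  \hat H_{t+1}\succeq H_{t+1}\succeq e^{-\lambda}\hat H_t .
\end{equation}
Since $P_t=\alpha\hat H_t^{-1}$, this gives $f_t\le\lambda$. Fix $T$. Let $X$ be the set of stretches
that have expired by round $T$, and let $L=\{1,\dots,T\}\setminus X$ be the set of \emph{live}
stretches. We first show that a stretch collects little drift while it fades away.

\begin{lemma}[Drift]\label{lem:drift}
Every stretch has $|b_{i,T}|\le\alpha/2$, and every $i\in X$ has $|b_{i,T}|\ge\alpha/7$.
\end{lemma}

\begin{proof}
The load starts at $\psi_{i,i}\le\tau$. By \eqref{eq:rate},
$\psi_{i,t+1}\le e^{-\lambda/2}\psi_{i,t}$ if $i$ fades in round $t$, and
$\psi_{i,t+1}\le e^{\lambda/2}\cdot3\tau<5\tau$ if it does not. So the load never exceeds $5\tau$. By
Cauchy--Schwarz and $\hat H_t\succeq I$, round $t$ changes the drift by
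$\alpha\gamma_{i,t}|v_i^{\top}\hat H_t^{-1}v_t|\le\alpha\psi_{i,t}$ in absolute value.

A live stretch has $|b_{i,T}|<\alpha/4$. If $i$ expires in round $t$, then
$\alpha/4\le|b_{i,t}|\le\alpha/4+\alpha/20$. It fades in every round from $t$ on, so the later changes
total at most $5\tau\alpha\sum_{k\ge1}e^{-k\lambda/2}\le10\tau\alpha/\lambda=\alpha/10$. Thus
$0.15\,\alpha\le|b_{i,T}|\le0.4\,\alpha$.
\end{proof}

Next comes the ledger of \cite{Gupta26}, with each refund now paid in installments.

\begin{lemma}[Ledger]\label{lem:ledger}
$\displaystyle\alpha\Reg_T+\frac{\alpha^{2}}{\lambda}\sum_{i\in X}s_i
\le R^{2}+\alpha^{2}\sum_{i\in L}s_i^{2}$.
\end{lemma}

\begin{proof}
We follow the squared distance from the query to $\wstar$ in the current metric. It starts at
$\|\wstar\|^{2}\le R^{2}$. In round $t$, the new stretch adds $\gamma_{t,t}r_t^{2}$. The move adds
$-2\alpha r_t+\alpha^{2}\|v_t\|^{2}_{\hat H_t^{-1}}\le-2\alpha r_t+\alpha^{2}s_t^{2}$. Fading subtracts
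$\sum_{i\le t}m_{i,t}\ip{\wstar-p_{t+1}}{v_i}^{2}$, where $m_{i,t}:=\gamma_{i,t}-\gamma_{i,t+1}\ge0$.
In round $T$ we subtract all the remaining weight instead, by setting $m_{i,T}:=\gamma_{i,T}$. What is
left is $\|\wstar-p_{T+1}\|^{2}\ge0$.

Put $\Delta_{i,t}=\ip{p_{t+1}-p_i}{v_i}$, so that $\ip{\wstar-p_{t+1}}{v_i}=r_i-\Delta_{i,t}$. Summing
over $t=i,\dots,T$, we have $\sum_tm_{i,t}=\gamma_{i,i}$, and summation by parts gives
$\sum_tm_{i,t}\Delta_{i,t}=b_{i,T}$. The net contribution of stretch $i$ is therefore
\[
  \gamma_{i,i}r_i^{2}-\sum_tm_{i,t}(r_i-\Delta_{i,t})^{2}
  \;=\;2b_{i,T}\,r_i-\sum_tm_{i,t}\Delta_{i,t}^{2}
  \;\le\;\alpha r_i-\frac{b_{i,T}^{2}\,s_i}{\tau}.
\]
The inequality uses Lemma~\ref{lem:drift}, $r_i\ge0$ and Cauchy--Schwarz. Altogether,
\[
  \alpha\Reg_T\le R^{2}+\sum_{i\le T}\bigl(\alpha^{2}s_i^{2}-b_{i,T}^{2}s_i/\tau\bigr).
\]
For $i\in X$ we use $s_i^{2}\le s_i\le s_i/(100\tau)$ and $b_{i,T}^{2}\ge\alpha^{2}/49$. The $i$-th
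term is then at most $-\alpha^{2}s_i/(100\tau)=-\alpha^{2}s_i/\lambda$.
\end{proof}

A live stretch may have lost weight because of its load. The last lemma shows that the weight it keeps
is enough for the potential $\tr(H^{-1/2})$ of \cite{Cai26}. As in \cite[Lemma~2.7]{Gupta26}, we
evaluate the potential on the final metric, rebuilt one stretch at a time.

\begin{lemma}[Live stretches]\label{lem:live}
$\displaystyle\sum_{i\in L}s_i^{2}\le\frac{300d}{\lambda}$\quad and\quad
$\displaystyle\sum_{t\le T}f_t\le\tau\sum_{i\in X}s_i$.
\end{lemma}

\begin{proof}
Put $\bar\gamma_i=\gamma_{i,T+1}$, $\bar H_i=I+\sum_{j<i}\bar\gamma_jv_jv_j^{\top}$ and
$\bar s_i=\|v_i\|_{\bar H_i^{-1}}\le1$. Weights never increase, so $\bar H_i\preceq H_i$, and
$\bar H_i\preceq\hat H_t$ for $i\le t\le T$. In particular $\bar s_i\ge s_i$. We claim that
\begin{equation}\label{eq:kept}
  \bar\gamma_i\bar s_i\ge\tau\qquad\text{for all }i\in L .
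\end{equation}
If $i$ never fades, then $\bar\gamma_i=\tau/s_i$ and this is clear. If it last fades in round $t$, then
$\psi_{i,t}\ge3\tau$, so $\bar\gamma_i\bar s_i\ge e^{-\lambda}\psi_{i,t}\ge\tau$.

\emph{The first bound.} Let $i\in L$ and $N_\gamma=\bar H_i+\gamma v_iv_i^{\top}$. Jensen's inequality
and the Sherman--Morrison formula give
\[
  -\frac{d}{d\gamma}\tr N_\gamma^{-1/2}=\tfrac12v_i^{\top}N_\gamma^{-3/2}v_i
  \ge\tfrac12\bigl(v_i^{\top}N_\gamma^{-1}v_i\bigr)^{3/2}
  =\frac{\bar s_i^{3}}{2(1+\gamma\bar s_i^{2})^{3/2}} .
\]
For $\gamma\le\tau/\bar s_i$ this is at least $\bar s_i^{3}/3$. By \eqref{eq:kept}, the step from
$\bar H_i$ to $\bar H_{i+1}$ lowers the potential by at least $\tau\bar s_i^{2}/3\ge\tau s_i^{2}/3$. The
potential starts at $d$, never increases and stays positive. Hence $\sum_{i\in L}s_i^{2}\le3d/\tau$.

\emph{The second bound.} Since $H_{t+1}\preceq\hat H_t$, all eigenvalues of $H_{t+1}^{-1}\hat H_t$ are
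at least $1$, so the largest is at most their product. With $\hat H_{t+1}\succeq H_{t+1}$, this gives
$f_{t+1}\le\ln\det\hat H_t-\ln\det H_{t+1}$. Now $\det\hat H_t=(1+\tau s_t)\det H_t$ and
$\det H_{T+1}=\prod_{i\le T}(1+\bar\gamma_i\bar s_i^{2})$. Therefore
\[
  \sum_{t\le T}f_t\le\sum_{t\le T}\bigl(\ln\det\hat H_t-\ln\det H_{t+1}\bigr)
  =\sum_{i\le T}\ln\frac{1+\tau s_i}{1+\bar\gamma_i\bar s_i^{2}} .
\]
The terms with $i\in L$ are nonpositive by \eqref{eq:kept}. The others are at most $\tau s_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

By Lemma~\ref{lem:live} and the choice of $\alpha$, the right side of Lemma~\ref{lem:ledger} is at most
$2R^{2}$. Hence $\Reg_T\le2R^{2}/\alpha<35R\sqrt{d/\lambda}$ and
$\sum_{i\in X}s_i\le2R^{2}\lambda/\alpha^{2}=600d$. By Lemma~\ref{lem:live} again, the total forgetting
is at most $600\tau d=6\lambda d$, for every $T$.

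For the second claim, choose the learner according to the term that attains the minimum in
\eqref{eq:phi}. Gradient descent from $0$ with $P_t=(R/\sqrt T)I$ has regret at most $R\sqrt T$ and
never forgets. The algorithm of \cite{Cai26} has the form \eqref{eq:vm} with nonincreasing $P_t$, and
it has $\Reg_T\le6\sqrt3\,dR$ against every oracle \cite[Theorem~1.1]{Cai26}. For the third term, run
FVM$(\min\{\lambda,F/(6d)\})$ and use $35\sqrt6<86$. \qed

\section{Further Properties}\label{sec:further}

We record two consequences of the lower bound.

\begin{remark}[Restarts and other jumps]\label{rem:restart}
The proofs of Theorems~\ref{thm:lower} and~\ref{thm:oilo} use \eqref{eq:vm} only inside quiet runs.
They therefore still apply if the learner may, in any round, move to an arbitrary point and choose an
arbitrary $P_t$ at the price $f_t=1$. So a method with a permanent metric that is restarted at most $k$
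times has regret $\Omega(R\min\{\sqrt T,d/\sqrt{k+1}\})$, whatever it remembers across restarts. For
example, $O(\log T)$ restarts leave regret $\Omega(Rd/\sqrt{\log d})$ at $T=d^{2}$.
\end{remark}

\begin{remark}[Adaptive gradient methods]\label{rem:adaptive}
The vector $-v_t$ is a subgradient at $p_t$ of $x\mapsto\max\{0,\ip{\wstar-x}{v_t}\}$, whose value
there is $r_t$. Theorem~\ref{thm:lower} is thus a lower bound for online convex optimization from
subgradients, with nonnegative $1$-Lipschitz losses that share a zero. Unprojected AdaGrad
\cite{DHS11}, diagonal or full, has a permanent metric, so it loses $\Omega(R\min\{\sqrt T,d\})$. A
method with $P_t=\eta D_t^{-1/2}$ and $D_t\succeq\beta D_{t-1}$, such as one that takes an exponential
moving average of second moments, has $f_t\le\tfrac12\ln(1/\beta)$. For $\beta\in[\tfrac12,1)$, its
regret is $\Omega(R\sqrt T)$ for all $T\le\min\{d^{2},d/(1-\beta)\}$.
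\end{remark}

\section{Conclusion and AI Disclosure}\label{sec:open}

We determined, up to absolute constants, how the regret of a variable-metric learner in the
cutting-plane game depends on the rate and on the total amount of its forgetting. The bounds of
\cite{Cai26} and \cite{Gupta26} are the two ends of this trade-off, and each is optimal at its end.

The lower bounds concern learners of the form \eqref{eq:vm}. They do not cover momentum, or projections
that act in many rounds, and their constants are very small. In inverse optimization we treat
deterministic learners. There the dependence on $F$ is tight but the dependence on $\lambda$ is not:
for large $T$ and $F=\infty$, the optimal regret lies between $\min\{d,\sqrt d\,\lambda^{-1/4}\}$ and
$\min\{d,\sqrt d\,\lambda^{-1/2}\}$, up to constants. We leave this gap open.

This paper, including its proofs, was written by an AI system (Claude). The proofs have not been
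machine-checked.

\appendix

\section{The Lower Bound for Inverse Optimization}\label{sec:oilo}

Menus yield only replies with $\ip{p_t}{v_t}\le0\le\ip{\wstar}{v_t}$, so only the direction of the query
matters. This gives the learner a new way out, since it can turn faster by shortening its query,
without forgetting anything. Repeating one reply is then no longer enough. Instead, whenever the query
settles, we move all candidates toward one that was probed with a small advance. We show that a learner
that does not forget can follow only about $\log\log n$ of these moves.

To deliver a probe $v$, we offer the menu $\{v,-v\}$ and let the expert take the action that the learner
did not suggest. If $v$ is strict, the learner suggests $-v$ and the reply is $v$. In the one non-strict
case of Lemma~\ref{lem:probe}(b), both signs are probes, and we discard an index according to the sign
that results. The expert's choices are optimal for every $w$ with all $\ip{w}{v_t}\ge0$, and the regret
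for such a $w$ is $2\sum_t\ip{w}{v_t}$.

\subsection{One block}

\begin{lemma}[One block of menus]\label{lem:cone}
Let $c_1=10^{-13}$. Against every deterministic variable-metric learner in $\R^{n}$, there are a play
of at most $n^{2}$ such rounds and a vector $w$, with $\|w\|\le\sqrt2$ and $\ip{w}{v_t}\ge0$ for all
$t$, such that either $\sum_t\ip{w}{v_t}\ge c_1n$ or the whole play is not quiet.
\end{lemma}

\begin{proof}
Put $G=c_1n$ and $K=\lceil\log_2\log_2n\rceil+1$. For $k=1,\dots,K$, put $\beta_k=2^{k-K-3}$ and
$W_k=\lfloor\beta_kn/2\rfloor$. Then $\beta_k\ge1/(16\log_2n)$, $\sum_k\beta_k<\tfrac14$ and
$\sum_kW_k\le n/8$.

\emph{The play.} In round $1$, offer $\{v,-v\}$ for a unit vector $v\perp p_1$. Choose orthonormal
coordinates in which the reply is $e_1$. With $z=0$ and $A=\{1,\dots,n\}$, this reply is a probe of the
index $1$. Put $u_0=v_1$, $i_0=1$ and $\sigma_0^{2}=\ell_1$, and from now on use the tolerance
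$\eps=\sigma_0^{2}/(8n^{2})$. Stage $k=1,\dots,K$ runs as follows.
\begin{enumerate}
\itemsep0pt
\item Remove $i=i_{k-1}$ from $A$ and replace $z$ by $z+\beta_kw_i$. Each remaining candidate $w_j$
      becomes $w_j+\beta_kw_i$.
\item For $W_k$ rounds, apply Lemma~\ref{lem:probe}(b) to two fresh indices.
\item While the query is not settled, probe a fresh index by Lemma~\ref{lem:probe}(a).
\item Let $q_k$ be the settled query and $M_k$ its mass. Among the last $W_k$ rounds, take one with the
      least advance. Call its reply $u_k$, its index $i_k$ and its advance $\sigma_k^{2}$.
\end{enumerate}
We halt as soon as some candidate has $\sum_t\ip{w_j}{v_t}\ge G$, and we take that candidate as $w$.
Otherwise we halt when stage $K$ ends, and we take any candidate.

\emph{The play is well defined.} At least $n-W-n/8-K\ge n/2$ indices are always fresh. Only fresh
indices are discarded, so the indices probed in the last $W_k\le W$ rounds of stage $k$, including
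$i_k$, are still in $A$ when it ends. Step~1 keeps $z$ zero on $A$ and multiplies $1+\|z\|_1$ by
$1+\beta_k$. Thus $\|z\|\le e^{1/4}-1\le1$.

Every candidate has a nonnegative inner product with every past reply, because probes and step~1
preserve this. It follows that the sum $\sum_t\ip{w_j}{v_t}$ never decreases while $j\in A$. Each probe
of $j$ adds at least $\tfrac12$ to it, so each index is probed at most $2G+1$ times. The play therefore
has at most $3Gn\le n^{2}$ rounds.

It remains to suppose that stage $K$ ends and that the play is quiet, and to derive a contradiction.

\emph{Three estimates at the end of stage $k$.} At that moment every candidate has
$\sum_t\ip{w_j}{v_t}<G$. Over all the rounds played so far, Lemma~\ref{lem:probe}(c) gives
\[
  4\sum_t|\ip{q_k-p_t}{v_t}|\;\le\;4(7GM_k+n^{2}\eps)\;=\;28GM_k+\sigma_0^{2}/2 .
\]
By Lemma~\ref{lem:quiet}, the left side is at least $\ell_1=\sigma_0^{2}$. So $\sigma_0^{2}\le56GM_k$,
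and in particular $M_k>0$ and $n\eps\le M_k$. Applying Lemma~\ref{lem:quiet} from any round $a$ played
so far, we get the first estimate:
\begin{equation}\label{eq:near}
  \|q_k-p_a\|_{P_a^{-1}}^{2}\le56GM_k .
\end{equation}
The last $W_k$ rounds are probes of distinct current candidates. On this run, the same two lemmas give
$W_k\sigma_k^{2}\le4(6M_k+W_k\eps)\le28M_k$. Hence
\begin{equation}\label{eq:small}
  \sigma_k^{2}\le\frac{60M_k}{\beta_kn} .
\end{equation}
Finally, $u_{k-1}$ was a probe of $i_{k-1}$ before step~1. So there is an $h\ge\tfrac12$ such that every
current candidate has $\beta_kh\le\ip{u_{k-1}}{w_j}\le\beta_kh+13/n$. Since $q_k$ is settled,
\begin{equation}\label{eq:moved}
  |\ip{u_{k-1}}{q_k}|\;\ge\;\frac{\beta_kM_k}{4}-\frac{13M_k}{n}-\frac{2M_k}{n}
  \;\ge\;\frac{\beta_kM_k}{5} .
\end{equation}

\emph{A recursion.} Write $q=q_K$ and $M=M_K$, and put $\zeta_k:=\sigma_k\sqrt{G/M}$. From
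$\sigma_0^{2}\le56GM$ we get $\zeta_0\le\sqrt{56}\,G\le n$. Let $a$ be any round no earlier than the one
in which $u_k$ was played. By Cauchy--Schwarz, \eqref{eq:double} and \eqref{eq:near} for stage $K$,
\begin{equation}\label{eq:cs}
  |\ip{u_k}{q-p_a}|\;\le\;\|u_k\|_{P_a}\|q-p_a\|_{P_a^{-1}}
  \;\le\;\sqrt2\,\sigma_k\sqrt{56GM}\;\le\;11\zeta_kM .
\end{equation}
Let $1\le k<K$, and let $a$ be the first round of stage $k+1$, so that $p_a=q_k$. We have
$\|q\|\le\sqrt2M+2M/n\le2M$. So \eqref{eq:moved}, together with \eqref{eq:cs} for $u_{k-1}$, gives
$\beta_kM_k/5\le(2+11\zeta_{k-1})M$. Substituting into \eqref{eq:small},
\begin{equation}\label{eq:rec}
  \zeta_k^{2}\;\le\;300\,c_1\,\beta_k^{-2}\,(2+11\zeta_{k-1})\qquad(1\le k<K).
\end{equation}
Now let $a$ be the round in which $u_{K-1}$ was played, so that $|\ip{u_{K-1}}{p_a}|\le\eps\le M/n$.
Since $\beta_K=\tfrac18$, \eqref{eq:moved} and \eqref{eq:cs} give
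$\tfrac1{40}\le\tfrac1n+11\zeta_{K-1}$. Hence $\zeta_{K-1}\ge\tfrac1{500}$.

\emph{The contradiction.} We show by induction that
\[
  \zeta_{K-j}\;\ge\;4^{j}\,2^{2^{j}}/8000\qquad(j=1,\dots,K).
\]
The case $j=1$ was just proved. Suppose that it holds for some $j<K$, and put $k=K-j$. Then
$\beta_k^{-2}=64\cdot4^{j}$. Since $19200\cdot8000^{2}c_1\le1$, \eqref{eq:rec} gives
$2+11\zeta_{k-1}\ge4^{j}2^{2^{j+1}}$. Hence $\zeta_{k-1}\ge4^{j}2^{2^{j+1}}/22$, which implies the claim
for $j+1$. At $j=K$ we have $2^{2^{K}}\ge n^{2}$, so $\zeta_0\ge n^{2}/8000>n$. This contradicts
$\zeta_0\le n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oilo}}

The learner is deterministic, so we may simulate the play first and then fix any $\wstar$ that is
consistent with it. Put $\Phi=\Phi(\sqrt\lambda,F)$ and $n=\lfloor\Phi^{2}/(80d)\rfloor$.

If $n<n_0$, offer $\{e_t,-e_t\}$ in each round $t\le m=\min\{T,d\}$, and let the expert take the action
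that was not suggested. With $\wstar=\sum_{t\le m}v_t/\sqrt m$, the regret is
$2\sqrt m\ge2\Phi/\sqrt{80n_0}$.

Otherwise, apply Lemma~\ref{lem:cone} in $k=\lfloor d/n\rfloor$ disjoint blocks, one after another, as in
Section~\ref{sec:prooflower}. This is possible because $\ip{v}{p}=\ip{v}{\Pi p}$ for every $v$ in the
current block. It takes at most $kn^{2}\le T$ rounds, and any later rounds add nonnegative regret. Let
$\wstar$ be the sum of the $k$ resulting vectors divided by $\sqrt{2k}$. Then $\|\wstar\|\le1$, and all
the expert's choices are optimal.

If $\Phi^{2}\le d/\sqrt\lambda$, then $\lambda n^{2}\le\tfrac12$ and the play in every block is quiet.
If $\Phi^{2}\le d^{2}/F$, then $F\le k/40$ and at most $k/20$ of these plays are not quiet. In both cases
at least half of them are quiet, so
\[
  R_T\;\ge\;2\cdot\frac k2\cdot\frac{c_1n}{\sqrt{2k}}\;=\;c_1n\sqrt{k/2}
  \;\ge\;\frac{c_1}{2}\sqrt{dn}\;\ge\;\frac{c_1}{2\sqrt{160}}\,\Phi .
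\]
This proves the theorem. \qed

\end{document}
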